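# The Mahalanobis Distance of the Wahkon Prior: A Depth Trichotomy with Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared Mahalanobis distance of a Gaussian vector in $n$ dimensions is close to its mean $n$. Simulations of the Wahkon prior, a deep superposition of Gaussian processes with Gaussian kernel, instead show a spike of small distances and a slab of large ones. We determine what happens as the number $n$ of inputs in a $D$-dimensional cube grows. At every depth $L\ge2$ the mean is exactly $n$, but a typical draw is far smaller. At depth two the distance has order $(\log n\log\log n)^D$ on space-filling designs. For $D=1$ we find the limiting constant, which is the same for all designs. At depth $L\ge3$ the distance stays bounded, so the sample paths belong almost surely to the reproducing kernel Hilbert space of their own covariance. No infinite-rank Gaussian process has this property. The limiting distance has tail index one, and its mean truncated at $t$ is asymptotic to an explicit constant times $(\log t)^{DL/2}$, in every dimension and at all widths. The results for $L\ge3$ also hold for the usual deep Gaussian process with Gaussian kernel.

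## 1 Introduction

A prior on functions is often summarized by its covariance. The covariance determines the best linear predictor, the standard error of that predictor, and a reproducing kernel Hilbert space (RKHS). For a centered Gaussian process (GP) this summary is complete. Deep priors are not Gaussian, but they are still compared with, and sometimes replaced by, the GP that shares their covariance. It is therefore useful to know whether the covariance of a deep prior describes its typical draws.

Chen, Zhong and Ma (2026) examined this point numerically for their Wahkon network. They evaluated hidden neurons at $100$ inputs and compared the squared Mahalanobis distances with the $\chi^2_{100}$ law. From the third layer on, about 30% of the distances fell below $50$. About 20% exceeded $150$. They likened this shape to a spike and a slab. We ask what law lies behind that picture. *How large is the Mahalanobis distance of a Wahkon draw when the number of inputs grows?*

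Our answer has three parts. First, at depth two the distance grows like $(\log n\log\log n)^D$, with an exact constant when $D=1$. Second, from depth three on it converges to a finite random variable. Thus the prior lives in its own RKHS if and only if the depth is at least three. Third, we obtain the exact asymptotics of the truncated mean of this limit. The spike therefore takes all the mass on the scale $n$, and the slab becomes a power-law tail. As a consequence, the standard errors of linear prediction are exact in mean square, yet almost surely too large by an unbounded factor.

## 2 Background and Motivation

**Sample paths and the RKHS.** A centered GP with an infinite-dimensional RKHS has its paths outside that space almost surely (Kallianpur, 1970; Driscoll, 1973). Steinwart (2024) gives a recent account. Lukić and Beder (2001) showed by counterexamples that the underlying criterion is not necessary for non-Gaussian processes. The abstract possibility of failure is therefore known. We show that it occurs for a prior in actual use, locate the depth at which it begins, and quantify it.

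**Deep Gaussian processes.** Compositions of GPs were proposed as priors by Damianou and Lawrence (2013). Duvenaud et al. (2014) observed that their Jacobians are products of independent Gaussian matrices, an idea we use in Lemma A.3. Lu et al. (2020) computed second and fourth moments at depth two and proposed the moment-matched GP as an approximation. Pleiss and Cunningham (2021) showed that finite-dimensional marginals have sharper peaks and heavier tails than Gaussian ones. These last two papers are the closest precedents for the spike and the slab. Dunlop et al. (2018) and Kozdoba and Mannor (2026) studied infinite depth, and the latter proved a sharp collapse threshold and non-Gaussianity of the limit. These distributional results concern a fixed number of inputs. To our knowledge, the growth of the Mahalanobis distance with $n$ has not been determined for any of these priors.

**Other related work.** Counting degrees of freedom by phase-space volume is classical (Landau, 1967). So are Blaschke products and sinc series on a strip (Stenger, 1993), and the exponential loss of digits in analytic continuation along a strip (Trefethen, 2020). Our use of moments of order near one follows the theory of sums of random exponentials (Ben Arous, Bogachev and Molchanov, 2005). Karvonen et al. (2020) studied GP standard errors for a fixed function in the RKHS. Here the function is random and the covariance is correctly specified.

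## 3 The Wahkon Prior and Its Covariance

### 3.1 Prior specification

Fix a depth $L$ and widths $D_0=D,D_1,\dots,D_L=1$. Set $x^{(0)}=x$ and define $x^{(l)}=\Phi^{(l)}(x^{(l-1)})$ by

$$
x^{(l)}_j=\sum_{k=1}^{D_{l-1}}\phi^{(l)}_{jk}\big(x^{(l-1)}_k\big),\qquad \phi^{(l)}_{jk}\sim\mathcal{GP}(0,\tau_l\mathcal K),\qquad \mathcal K(h)=e^{-h^2/2}.
$$

The links are independent and every $\tau_l$ is positive. Other length scales reduce to this one by rescaling the inputs and the $\tau_l$. We study $f(x)=x^{(L)}_1$. This covers hidden neurons, since a neuron in layer $l$ is the output of a network of depth $l$.

Multiplying $f$ by a constant does not affect our question, so we take $\tau_LD_{L-1}=1$. Then $f$ is centered and stationary with variance one. Each link has an entire version $\sqrt{\tau_l}\,e^{-z^2/2}\sum_m\zeta_mz^m/\sqrt{m!}$, with independent standard normal $\zeta_m$, so $f$ is entire.

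For $L\ge2$ put

$$
\tau=\tau_{L-1},\quad a=\sqrt{2\log\Big(1+\frac1{2\tau}\Big)},\quad c_\tau=(1+2\tau)\log\Big(1+\frac1{2\tau}\Big),\quad B=\frac2a\prod_{l=1}^{L-2}\sqrt{2\tau_l}.
$$

### 3.2 The Mahalanobis distance

Let $\mathcal X=[-R,R]^D$. A design $X_n$ is a deterministic set of $n$ distinct points of $\mathcal X$. Its fill distance is $h_n=\sup_{x\in\mathcal X}\operatorname{dist}(x,X_n)$. Let $\mathbf f$ be the vector of values of $f$ on $X_n$, and let $\Sigma$ be its exact prior covariance matrix. Define

$$
M_n=\mathbf f^\top\Sigma^{-1}\mathbf f .
$$

For $L=1$, with a generalized inverse if needed, $M_n$ is chi-squared with $\operatorname{rank}\Sigma$ degrees of freedom. For $L\ge2$, Proposition 3.1 below shows that $\Sigma$ is invertible. Hence $\mathbb EM_n=n$.

Let $\mathcal H$ be the RKHS on $\mathbb R^D$ of $K_f(h)=\mathbb E f(x)f(x+h)$. For $A\subset\mathbb R^D$ write

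$$
\|g\|_A=\inf\{\|G\|_{\mathcal H}:G=g\text{ on }A\}.
$$

This is the norm of the RKHS $\mathcal H(A)$ of the restricted kernel. Then $M_n=\|f\|_{X_n}^2$, and we set

$$
M_\infty=\|f\|_{\mathcal X}^2=\sup\{\|f\|_A^2:A\subset\mathcal X\text{ finite}\}.
$$

Always $M_n\le M_\infty$. For $L\ge2$, continuity of $f$ and $K_f$ gives $M_n\to M_\infty$ pathwise whenever $h_n\to0$.

### 3.3 Spectral representation

The covariance can be described by a branching process that runs from the output to the input. Let $Z^{(l)}_j$ be independent standard normal variables and start from $N^{(L-1)}=(1,0,\dots,0)$. For $l=L-1,\dots,1$, put

$$
\Lambda_l=\tau_l\sum_jN^{(l)}_j\big(Z^{(l)}_j\big)^2,
$$

and draw the $D_{l-1}$ coordinates of $N^{(l-1)}$ independently from $\mathrm{Poisson}(\Lambda_l)$.

**Proposition 3.1 (Spectrum of the prior).** *Let $L\ge2$. The spectral measure $\mu$ of $f$ is the law of $\big((N^{(0)}_d)^{1/2}Z^{(0)}_d\big)_{d\le D}$. Its absolutely continuous part has a positive density $s$ with the following properties.*

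1. *If $L=2$, then $s(\omega)\ge ce^{-b|\omega|_1}$ for some $b>a$ and $c>0$.*
2. *If $L=2$ and $D=1$, then $\log s(\omega)=-a|\omega|+o(|\omega|)$, and $\log s$ is Lipschitz on $[1,\infty)$.*
3. *If $L\ge3$, then $\log s(\omega)\ge-(1+o(1))\,L(|\omega|/B)^{2/L}$ as $|\omega|\to\infty$.*

The paths are entire, while the spectrum decays at most exponentially. The high-frequency variance must therefore come from rare draws. The next section measures this effect.

## 4 Asymptotic Analysis

The architecture, the scales $\tau_l$ and the cube are fixed throughout.

### 4.1 Depth two

**Theorem 4.1 (Logarithmic growth).** *Let $L=2$ and $r_n=(\log n\log\log n)^D$.*

1. *For any designs, $M_n=O_p(r_n)$. If $h_n=O(n^{-c})$ for some $c>0$, then also $1/M_n=O_p(1/r_n)$. In particular, $M_\infty=\infty$ almost surely.*
2. *If $D=1$, then for any designs and any hidden width,*

$$
\frac{M_n}{\log n\,\log\log n}\longrightarrow\frac{4c_\tau}{\pi^2}\qquad\text{in probability.}
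$$

The condition on $h_n$ holds almost surely for independent uniform inputs. The two logarithms have different origins. Since $K_f$ is analytic on a strip, $n$ observations nearly determine $f$ up to a distance $T\asymp\log n$. Over that distance a typical path displays frequencies only up to order $\log T$.

### 4.2 Depth three and beyond

Let $v_D$ be the volume of the Euclidean unit ball in $\mathbb R^D$.

**Theorem 4.2 (Finite limit and its truncated mean).** *Let $L\ge3$. Then $f|_{\mathcal X}\in\mathcal H(\mathcal X)$ almost surely. As $t\to\infty$,*

$$
U(t):=\mathbb E\min(M_\infty,t)\ \sim\ v_D\Big(\frac{RB}{\pi}\Big)^D\left(\frac{\log t}{L-2+1/c_\tau}\right)^{DL/2}.
$$

The right side equals $(2\pi)^{-D}$ times the volume of $\mathcal X\times\{|\omega|\le\Omega\}$, where $\Omega=B\{\log t/(L-2+1/c_\tau)\}^{L/2}$. It counts the Fourier modes whose variance survives truncation at $t$. For given scales $\tau_l$, the hidden widths do not enter.

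**Corollary 4.3 (Spike, slab and linear prediction).** *Let $L\ge3$.*

1. *There is a constant $C$ such that $\mathbb P(M_n>t)\le C(\log t)^{DL/2}/t$ for every $n$, every design and every $t\ge2$.*
2. *As $t\to\infty$, $\mathbb P(M_\infty>t)=t^{-1+o(1)}$.*
3. *The average of $N$ independent copies of $M_\infty$, divided by $U(N)$, tends to one in probability.*
4. *Let $f_n^*$ be the best linear predictor of $f$ from its values on $X_n$, and let $P_n(x)^2=\mathbb E\{f(x)-f^*_n(x)\}^2$. If $h_n\to0$, then almost surely*

$$
\sup_{x\in\mathcal X\setminus X_n}\frac{|f(x)-f^*_n(x)|}{P_n(x)}\longrightarrow0 .
$$

Each ratio in part 4 has mean square one. Nevertheless, the band $f^*_n\pm\varepsilon P_n$ eventually contains the whole path on $\mathcal X$, for every $\varepsilon>0$. Similarly, the maximum likelihood estimate of the variance scale under the moment-matched GP is $M_n/n$. For every $L\ge2$ this estimate is unbiased for one and tends to zero in probability.

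The additive structure is not needed from depth three on.

**Proposition 4.4 (Non-additive layers).** *Suppose instead that the coordinates of each $\Phi^{(l)}$ are independent centered GPs with covariance $\tau_le^{-|x-x'|^2/2}$. Then Theorem 4.2 and Corollary 4.3 hold with the same asymptotic constant.*

## 5 Conclusion

The Mahalanobis distance of the Wahkon prior is chi-squared at depth one, grows polylogarithmically at depth two, and is bounded at every greater depth. From depth three on, its mean $n$ is carried by a tail of index one.

These are limit theorems at fixed width, and they do not predict the percentages observed at $n=100$. We have not found the constant at depth two when $D\ge2$. The regime in which the widths grow with $n$ is also left open.

# Appendix

## A Preliminary Material

Constants $c,C>0$ may change from line to line and may depend on all fixed parameters. Function spaces are complexified when needed, and $\widehat G(\omega)=\int G(x)e^{-i\omega\cdot x}dx$.

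The space $\mathcal H$ consists of the functions $G(x)=\int e^{i\omega\cdot x}\gamma(\omega)\mu(d\omega)$, with $\|G\|^2_{\mathcal H}=\int|\gamma|^2d\mu$. In particular, for continuous $G\in L^2(\mathbb R^D)$,

$$
\|G\|_{\mathcal H}^2\le C\int|\widehat G|^2/s. \tag{1}
$$

We use four standard facts.

- **(F1)** Let $S$ be the supremum of the absolute value of a bounded centered Gaussian process with maximal variance $\sigma^2$. Then $\mathbb Ee^{S^2/(2v)}<\infty$ for $v>\sigma^2$. Any two norms $\|S\|_{L^q}$ are comparable, with constants depending only on the exponents (Ledoux and Talagrand, 1991, Corollary 3.2).
- **(F2)** A Gaussian vector $u$ satisfies $\operatorname{Var}\Psi(u)\le\|\operatorname{Cov}u\|\,\mathbb E|\nabla\Psi(u)|^2$.
- **(F3)** A nonnegative quadratic form $Q$ in centered Gaussian variables, with $0<\mathbb EQ<\infty$, satisfies $\operatorname{Var}Q\le2(\mathbb EQ)^2$ and $\mathbb P(Q\le\varepsilon\mathbb EQ)\le\sqrt{e\varepsilon}$. The second bound follows from $\mathbb Ee^{-uQ}\le(1+2u\mathbb EQ)^{-1/2}$.
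- **(F4)** Independent centered variables satisfy $\mathbb E|\sum Y_i|^p\le2\sum\mathbb E|Y_i|^p$ for $1\le p\le2$ (von Bahr and Esseen, 1965).

Define $\theta(y)=2\tau(e^{2y^2}-1)$ and $\beta_*=a(1+2\tau)=2c_\tau/a$. Direct calculation gives

$$
\theta(a/2)=1,\qquad\theta'(a/2)=2\beta_* . \tag{2}
$$

**Lemma A.1 (Dimension counting).** *Let $A$ be finite and let $V$ be a deterministic finite-dimensional space of functions. Then $\|f\|_A^2=\Xi+\inf_{v\in V}\|f-v\|_A^2$, where $\Xi\ge0$ and $\mathbb E\Xi\le\dim V$.*

*Proof.* After whitening, the vector of values of $f$ on $A$ has identity covariance. Let $\Xi$ be the squared length of its projection onto the whitened image of $V$. ∎

**Lemma A.2 (Two layers in the complex domain).** *Let $\tilde f=\Phi^{(L)}\circ\Phi^{(L-1)}$ and $p>0$. If $Z$ is compact and $p\max_{z\in Z}\theta(|\operatorname{Im}z|)<1$, then $\mathbb E\sup_Z|\tilde f|^{2p}$ is finite. It is unchanged by real translations of $Z$.*

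*Proof.* A link $\phi$ of unit variance satisfies $\mathbb E|\phi(x+iy)|^2=e^{2y^2}$ and $\mathbb E\phi(x+iy)^2=1$. Its imaginary part therefore has variance $(e^{2y^2}-1)/2$. Let $g_j$ be the coordinates of $\Phi^{(L-1)}$, which are independent. Then

$$
\operatorname{Var}\operatorname{Im}g_j(z)=\tfrac14\sum_k\theta(\operatorname{Im}z_k)\le\tfrac14\theta(|\operatorname{Im}z|),\qquad
\mathbb E\big[|\tilde f(z)|^2\mid g\big]\le\prod_je^{2(\operatorname{Im}g_j(z))^2}. \tag{3}
$$

Take a compact neighborhood $Z'$ of $Z$ that still satisfies the hypothesis, and put $S_j=\sup_{Z'}|\operatorname{Im}g_j|$. The mean value inequality gives $\sup_Z|\tilde f|^2\le C\int_{Z'}|\tilde f|^2$. Given $g$, the process $\tilde f$ is Gaussian, so (F1) and (3) yield

$$
\mathbb E\big[\sup\nolimits_Z|\tilde f|^{2p}\mid g\big]\le C\prod_je^{2pS_j^2}.
$$

The right side is integrable, again by (F1) and (3). Translation invariance follows from stationarity. ∎

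Taking $p$ small and applying the Borel–Cantelli lemma shows that $\tilde f$ almost surely grows at most polynomially on every tube $\{|\operatorname{Im}z|\le y\}$. This justifies the contour shifts and Poisson summation below.

For $p>0$ let $y_p>0$ solve $\theta(y_p)=1/p$, and put $B_p=y_p^{-1}\prod_{l\le L-2}\sqrt{2p\tau_l}$. Thus $B_1=B$.

**Lemma A.3 (High derivatives).** *Let $L\ge3$, $p\ge1/2$ and $B'>B_p$. Uniformly over $x\in\mathbb R^D$, unit vectors $e$ and integers $m\ge0$,*

$$
\|\partial_e^mf(x)\|_{L^{2p}}\le C(B')^m(m!)^{L/2}.
$$

*Proof.* Fix $y<y_p$ and $\tau_l'>\tau_l$. Choose $\delta\in(0,y)$ with $\tau_l(1+4\delta^2)e^{2\delta^2}<\tau'_l$ for all $l\le L-2$.

Consider the largest operator norm of the Jacobian of $\Phi^{(l)}$ on the complex ball of radius $\delta$ about the real point $x^{(l-1)}$. Let $J_l$ be the maximum of this norm and $y/\delta$. By stationarity, the conditional law of $J_l$ given the earlier layers is fixed. Hence $J_1,\dots,J_{L-2}$ are independent, and their laws do not depend on $x$.

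The largest operator norm is the supremum of $\operatorname{Re}\sum_{jk}\bar u_jw_k(\phi^{(l)}_{jk})'(z_k)$ over complex unit vectors $u,w$ and points $z$ of the ball. These Gaussian variables have variance at most $\tau_l(1+4\delta^2)e^{2\delta^2}$. So $\mathbb Ee^{J_l^2/(2\tau_l')}<\infty$ by (F1). The inequality $J^{2q}\le(2q\tau'/e)^qe^{J^2/(2\tau')}$, with $q=pm$, gives

$$
\|J_l^m\|_{L^{2p}}\le C(2p\tau_l')^{m/2}(m!)^{1/2}.
$$

Put $\rho=y/(J_1\cdots J_{L-2})$. Then $\rho J_1\cdots J_l\le\delta$ for $0\le l\le L-3$. By induction, the first $L-2$ layers map the disc $\{x+\zeta e:|\zeta|\le\rho\}$ into the ball of radius $y$ about $x^{(L-2)}$. Condition on these layers. Cauchy's formula, Minkowski's inequality and Lemma A.2 bound the conditional $L^{2p}$ norm of $\partial_e^mf(x)$ by $Cm!\rho^{-m}$. Therefore

$$
\|\partial_e^mf(x)\|_{L^{2p}}\le C(m!)^{L/2}\Big(y^{-1}\prod_{l\le L-2}\sqrt{2p\tau_l'}\Big)^m .
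$$

Take $y$ close to $y_p$ and $\tau'_l$ close to $\tau_l$. ∎

**Lemma A.4 (Extrapolation).** *Let $L=2$. In each of the following cases there is $c>0$ such that $P_n(x)\le\exp(-n^c)$ for $|x|_\infty\le t_0\log n$ and all large $n$:*

1. *$D=1$, the designs are arbitrary, and $t_0<a/\pi$;*
2. *$h_n=O(n^{-c'})$ for some $c'>0$, and $t_0>0$ is small enough.*

*Proof.* We have $P_n(x)=\sup|G(x)|$, taken over $G$ with $\|G\|_{\mathcal H}\le1$ that vanish on $X_n$. Each such $G$ equals $\mathbb E[\zeta f(\cdot)]$ for some $\zeta$ with $\mathbb E|\zeta|^2\le1$. If $\theta(\sqrt Dy)<1$, Lemma A.2 shows that $G$ is holomorphic and uniformly bounded on $\{|\operatorname{Im}z|_\infty\le y\}$.

In the first case choose $y\in(\pi t_0/2,a/2)$. Each map $z\mapsto\tanh\{\pi(z-x_i)/(4y)\}$ sends the strip conformally onto the unit disc. Dividing out the zeros of $G$ gives

$$
|G(x)|\le C\prod_{i=1}^n\Big|\tanh\frac{\pi(x-x_i)}{4y}\Big|\le C\exp\big\{-ne^{-\pi(|x|+R)/(2y)}\big\},
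$$

which proves the claim.

In the second case fix an admissible $y$, and put $r=\min(R,y/2)$ and $Q_0=[-r,r]^D$. The Taylor polynomial $G_m$ of degree $m$ in each variable approximates $G$ on $Q_0$ within $C2^{-m}$. Every point of $Q_0$ is within $Ch_n$ of $X_n\cap Q_0$. Markov's polynomial inequality therefore gives

$$
\sup\nolimits_{Q_0}|G_m|\le C2^{-m}+Cm^2h_n\sup\nolimits_{Q_0}|G_m|.
$$

Taking $m=\lfloor ch_n^{-1/2}\rfloor$ with $c$ small yields $\sup_{Q_0}|G|\le C2^{-m}$.

By Harnack's inequality, the harmonic measure of $[-r,r]$ in the slit strip is at least $ce^{-C|u|}$ at a real point $u$. Apply the two-constants theorem in each coordinate in turn. This gives $|G(x)|\le C\exp(-cme^{-C|x|_1})$ on $\mathbb R^D$, which suffices. ∎

## B Proofs of Main Results

### B.1 Proof of Proposition 3.1

Let $\Delta^{(l)}$ be the difference between the layer-$l$ outputs at $x+h$ and at $x$. Then $K_f(h)=\mathbb E\mathcal K(\Delta_1^{(L-1)})$. Given the earlier layers, the $\Delta^{(l)}_j$ are independent centered normal variables with variance $2\tau_l\sum_k\{1-\mathcal K(\Delta_k^{(l-1)})\}$. Take the branching process independent of the network. The Poisson generating function gives

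$$
\mathbb E\prod_j\mathcal K(\Delta_j^{(l)})^{N_j^{(l)}}
=\mathbb E\exp\Big[-\Lambda_l\sum_k\{1-\mathcal K(\Delta^{(l-1)}_k)\}\Big]
=\mathbb E\prod_k\mathcal K(\Delta_k^{(l-1)})^{N_k^{(l-1)}}.
$$

Iterating, $K_f(h)=\mathbb E\exp(-\sum_dN^{(0)}_dh_d^2/2)$, which identifies $\mu$. The density $s$ is the contribution of the event that every $N^{(0)}_d$ is positive. It is positive and decreasing in each $|\omega_d|$.

*Part 1.* Put $v=|\omega|$ and suppose $v$ is large. With probability at least $e^{-Cv}$, we have $\Lambda_1\in[v,2v]$ and all $N_d^{(0)}\in[v/2,3v]$. On this event the conditional normal density at $\omega$ is at least $e^{-Cv}$.

*Part 2.* At any depth, $N_1^{(L-2)}$ has generating function $\{1+2\tau(1-u)\}^{-1/2}$. Hence

$$
\pi_m:=\mathbb P\big(N_1^{(L-2)}=m\big)=(1+2\tau)^{-1/2}\binom{2m}m4^{-m}e^{-a^2m/2}. \tag{4}
$$

For $L=2$ and $D=1$ we have $s(\omega)=\sum_{m\ge1}\pi_m(2\pi m)^{-1/2}e^{-\omega^2/(2m)}$. The term $m=\lceil|\omega|/a\rceil$ gives the lower bound on $\log s$. For $b<a$, the inequality $b^2m/2+\omega^2/(2m)\ge b|\omega|$ gives $s(\omega)\le Ce^{-b|\omega|}$.

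The function $q(u)=-\log s(\sqrt u)$ is increasing and concave, because $s(\sqrt u)$ is a positive mixture of decreasing exponentials. Thus $0\le q'(u)\le\{q(u)-q(0)\}/u\le Cu^{-1/2}$ for $u\ge1$. This proves the Lipschitz property.

*Part 3.* Put $v=2(|\omega|/B)^{2/L}$, so that $|\omega|^2=a^{-2}v^L\prod_{l\le L-2}\tau_l$. Fix $\varepsilon\in(0,1)$.

First require $N_1^{(L-2)}\ge v/a^2$. By (4), this has probability at least $e^{-v/2+o(v)}$. Then, for $l=L-2,\dots,1$, require $(Z_1^{(l)})^2\ge v$ and $\min_kN_k^{(l-1)}\ge(1-\varepsilon)\Lambda_l$. Each of these steps has conditional probability $e^{-v/2+o(v)}$. On the resulting event,

$$
\min_dN_d^{(0)}\ge(1-\varepsilon)^{L-2}|\omega|^2/v .
$$

Outside an event of probability at most $Ce^{-v^2/2}$, every $(Z^{(l)}_j)^2$ with $l\ge1$ is at most $v^2$, and every $N_k^{(l-1)}$ is at most $2\Lambda_l+v^2$. So we may also require $\max_dN_d^{(0)}\le v^C$ at negligible cost. Multiplying by the conditional normal density gives

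$$
\log s(\omega)\ge-\frac{(L-1)v}2-\frac{v}{2(1-\varepsilon)^{L-2}}-o(v).
$$

Let $\varepsilon\downarrow0$. ∎

### B.2 Proof of Theorem 4.1: upper bounds

Take $b>a$ with $s(\omega)\ge ce^{-b|\omega|_1}$. Choose $y>b/2$ and $0<p<1/\theta(\sqrt Dy)$, and note that $p<1$. Put

$$
T=\frac{2y}\pi\log n,\qquad\beta=\frac{D(1/p-1)}{2y-b},\qquad\Omega=\beta\log T.
$$

We localize $f$ without changing its values on the design. Define

$$
w(z)=\prod_{d=1}^D\Big\{1-\prod_{i=1}^n\tanh^2\frac{\pi(z_d-x_{id})}{4y}\Big\},\qquad F=fw.
$$

Then $F=f$ on $X_n$. For $|\operatorname{Im}u|\le\pi/4$ we have $|\tanh u|\le1$ and $|1-\tanh^2u|\le4e^{-2|\operatorname{Re}u|}$. Hence, on $\{|\operatorname{Im}z|_\infty\le y\}$,

$$
|w(z)|\le C\prod_d\exp\Big\{-\frac\pi{2y}(|\operatorname{Re}z_d|-T)_+\Big\}. \tag{5}
$$

Let

$$
S=\sum_{j\in\mathbb Z^D}\sup\big\{|F(z)|^2:\operatorname{Re}z\in j+[0,1]^D,\ |\operatorname{Im}z|_\infty\le y\big\}.
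$$

Subadditivity of $u^p$, Lemma A.2 and (5) give $\mathbb ES^p\le CT^D$. Shifting contours and using Plancherel's identity,

$$
\int|\widehat F(\omega)|^2e^{2y|\omega|_1}d\omega\le CS=O_p(T^{D/p}). \tag{6}
$$

Let $F_1$ be the sinc interpolant of $F$ on $\Gamma=(\pi/\Omega)\mathbb Z^D$, and let $Q=[-\Omega,\Omega]^D$. By Poisson summation, $\widehat F_1=1_Q\sum_{j\in\mathbb Z^D}\widehat F(\cdot+2\Omega j)$. For $\omega\in Q$ we have $|\omega|_1\le|\omega+2\Omega j|_1$, so

$$
e^{b|\omega|_1}\sum_{j\ne0}e^{-2y|\omega+2\Omega j|_1}\le Ce^{-(2y-b)\Omega}.
$$

Apply (1), using Cauchy–Schwarz and this bound on $Q$, and using (6) directly outside $Q$. We obtain

$$
\|F-F_1\|_{\mathcal H}^2\le CSe^{-(2y-b)\Omega}=O_p(T^D).
$$

Fix $\varepsilon>0$. Let $F_2$ retain only the terms of the sinc series whose nodes satisfy $|z|_\infty\le(1+\varepsilon)T$. Orthogonality of the sinc functions, (1) and (5) give

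$$
\mathbb E\|F_1-F_2\|_{\mathcal H}^2\le Ce^{bD\Omega}\sum_{z\in\Gamma,\ |z|_\infty>(1+\varepsilon)T}|w(z)|^2\le T^Ce^{-cT}.
$$

The function $F_2$ lies in a deterministic space. Lemma A.1 therefore yields

$$
M_n\le\Xi_n+O_p(T^D),\qquad\mathbb E\Xi_n\le(1+o(1))\Big\{\frac{4(1+\varepsilon)y\beta}{\pi^2}\Big\}^Dr_n .
$$

Since $T^D=o(r_n)$, this proves $M_n=O_p(r_n)$.

If $D=1$, every $b>a$ is allowed. Let $b\downarrow a$ and $1/p\downarrow\theta(y)$, and then let $y\downarrow a/2$ and $\varepsilon\downarrow0$. By (2), $\beta\to\beta_*$ and $y\beta\to c_\tau$. For $Y_n=\pi^2M_n/(4c_\tau r_n)$ we conclude that

$$
\limsup_n\mathbb E\min(Y_n,2)\le1. \tag{7}
$$

### B.3 Proof of Theorem 4.1: the lower bound in every dimension

Write $f=\sum_{k\le D_1}\psi_k(g_k)$, where the $\psi_k$ are the output links and the $g_k$ are the first-layer neurons. The predictor $f_n^*$ is the minimum-norm interpolant, so $M_n=\|f_n^*\|^2_{\mathcal H}$.

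Take $T=t_0\log n$ as in Lemma A.4(2), and take $\Omega=(\log T)/(4bD)$. Let $A=(\pi/\Omega)\mathbb Z^D\cap[-T,T]^D$, and put $m=|A|\asymp r_n$. Let $W$ be the inverse covariance matrix of $f$ on $A$. The functions $\omega\mapsto e^{i\omega\cdot z}$, $z\in A$, are orthogonal on $[-\Omega,\Omega]^D$. The lower bound on $s$ thus gives $\|W\|\le Ce^{bD\Omega}=CT^{1/4}$.

By Lemma A.4, $\mathbb E\|f-f_n^*\|_A^2\le\|W\|\sum_{z\in A}P_n(z)^2\to0$. Hence

$$
M_n^{1/2}\ge\|f_n^*\|_A\ge\|f\|_A-o_p(1).
$$

Now $\mathbb E[\|f\|_A^2\mid g]=D_1^{-1}\sum_k\Psi(g_k|_A)$, where $\Psi(u)=\sum_{z,z'}W_{zz'}\mathcal K(u_z-u_{z'})$. This conditional mean has expectation $m$. With $\xi$ standard normal and $e_\xi=(e^{i\xi u_z})_{z\in A}$, we have $\Psi(u)=\mathbb E_\xi[e_\xi^*We_\xi]$. Therefore $|\nabla\Psi|\le2\|W\|\sqrt m$.

The covariance matrix of $g_k|_A$ has entries $\tau\sum_d\mathcal K(z_d-z_d')$, so its row sums are at most $Cm/T$. By (F2), $\operatorname{Var}\Psi(g_k|_A)\le Cm^2T^{-1/2}$. The conditional mean is thus $(1+o_p(1))m$. Applying (F3) conditionally on $g$ gives

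$$
\limsup_n\mathbb P(\|f\|_A^2\le\varepsilon m)\le\sqrt{e\varepsilon}.
$$

This proves $1/M_n=O_p(1/r_n)$. Since $M_\infty\ge M_n$, it also proves that $M_\infty=\infty$ almost surely.

### B.4 Proof of Theorem 4.1: the sharp lower bound for $D=1$

Fix $0<t_0<a/\pi$, $\delta\in(0,1/2)$ and an integer $J\ge1$, and put $T=t_0\log n$. Choose a Schwartz function $\chi$ with $\widehat\chi$ supported in $[-\delta,\delta]$ and $\int|\widehat\chi|^2=1$. For $\omega\ge2$ define

$$
\mathcal V_\omega G(x)=\int G(x+u)e^{-i\omega u}\chi(u)\,du,\qquad
\sigma^2(\omega)=\mathbb E|\mathcal V_\omega f(x)|^2=\int|\widehat\chi(\omega-\eta)|^2s(\eta)\,d\eta .
$$

For $j=1,\dots,J$ put

$$
I_j=\Big[\frac{j-1+\delta}J,\frac{j-\delta}J\Big]\beta_*\log T,\qquad
S_j(G)=\frac1\pi\int_{I_j}\int_{-T}^T\frac{|\mathcal V_\omega G(x)|^2}{\sigma^2(\omega)}\,dx\,d\omega .
$$

All the $S_j(f)$ have the same mean $\nu$, and $J\nu=(1-2\delta)(2/\pi)\beta_*T\log T$. On these frequency intervals $\sigma^{-2}\le T^C$.

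*Step 1: reduction to the $S_j(f)$.* Let $G\in\mathcal H$ be real, with spectral coefficient $\gamma$. Plancherel's identity gives

$$
\int|\mathcal V_\omega G|^2dx=2\pi\int|\widehat\chi(\omega-\eta)|^2|\gamma(\eta)|^2s(\eta)^2d\eta .
$$

Since $\log s$ is Lipschitz, $s(\eta)\le e^{C_0\delta}\sigma^2(\omega)$ for $|\eta-\omega|\le\delta$, where $C_0$ depends only on $\tau$. Also $|\gamma|$ is even. Hence $\sum_jS_j(G)\le e^{C_0\delta}\|G\|_{\mathcal H}^2$.

Next, $\|\mathcal V_\omega(f-f_n^*)(x)\|_{L^2}\le\int P_n(x+u)|\chi(u)|\,du$. Apply Lemma A.4(1) with a slightly larger $t_0$, and use $P_n\le1$ elsewhere. For $|x|\le T$ the integral decays faster than every power of $T$. So $\mathbb ES_j(f-f_n^*)\to0$, and

$$
e^{C_0\delta/2}M_n^{1/2}\ge\Big\{\sum_jS_j(f)\Big\}^{1/2}-o_p(1). \tag{8}
$$

*Step 2: averaging over the first layer.* We show that $\mathbb E[S_j(f)\mid g]/\nu\to1$ in $L^1$. The variable $H_\omega(x)=\sigma^{-2}(\omega)\mathbb E[|\mathcal V_\omega f(x)|^2\mid g]$ has mean one and equals

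$$
\frac1{D_1\sigma^2(\omega)}\sum_k\iint\mathcal K\big(g_k(x+u)-g_k(x+u')\big)e^{-i\omega(u-u')}\chi(u)\overline{\chi(u')}\,du\,du'. \tag{9}
$$

All frequencies in use satisfy $\omega\le\beta\log T$, where now $\beta=(1-\delta/J)\beta_*<\beta_*$. By (2), we can choose $y<a/2$, $b>a$, $p\in(1,2)$ and $\varepsilon>0$ such that

$$
p\theta(y)<1,\qquad(b-2y)\beta<(1-\varepsilon)(1-1/p). \tag{10}
$$

Shift the contour in $\mathcal V_\omega f$ to $\operatorname{Im}u=-y$. Lemma A.2 gives $\|\mathcal V_\omega f(x)\|_{L^{2p}}\le Ce^{-y\omega}$. Hence $\|H_\omega(x)\|_{L^p}\le CT^{(b-2y)\beta}$.

Represent $g_k(x)=c\int e^{-(x-u)^2}\mathcal W_k(du)$ with independent white noises $\mathcal W_k$. Put $r=T^\varepsilon$, and let $\tilde H_\omega(x)$ be the conditional expectation of $H_\omega(x)$ given the noises on $[x-r,x+r]$.

Deleting the noise outside this interval changes $g_k(x+u)$ by at most $Ce^{-cr^2}$ in $L^2$ when $|u|\le r/2$. In (9), the kernel is bounded and Lipschitz, and $\chi$ decays rapidly. So $H_\omega(x)$ is within $O(T^{-q})$ in $L^1$ of a function of the local noises, for every $q$. It follows that $\|H_\omega(x)-\tilde H_\omega(x)\|_{L^1}\to0$ uniformly.

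Split $[-T,T]$ into $\lfloor T/r\rfloor$ equal intervals. The integrals of $\tilde H_\omega-1$ over alternate intervals are centered and independent. By (F4) and (10),

$$
\Big\|\frac1{2T}\int_{-T}^T(\tilde H_\omega-1)\,dx\Big\|_{L^p}\le C(r/T)^{1-1/p}\,T^{(b-2y)\beta}\longrightarrow0 .
$$

Integrating over $\omega\in I_j$ completes this step.

*Step 3: averaging over the output links.* Let $E_j=[(j-1)/J,\,j/J)\log T$. In the spectral representation of each $\psi_k$, retain only the frequencies $\xi$ with $\xi^2/2\in E_j$. Call the resulting network output $f^{[j]}$. Given $g$, the processes $f^{[1]},\dots,f^{[J]}$ are independent and Gaussian.

With $\xi$ standard normal, $f-f^{[j]}$ has covariance

$$
\mathbb E\big[1\{\xi^2/2\notin E_j\}\,e^{-\tau\xi^2(1-\mathcal K(h))}\big].
$$

Let $s_j$ be the density of the absolutely continuous part of its spectral measure. For each $\xi$ the exponential is itself a covariance, so enlarging the indicator enlarges the density.

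Replacing the indicator by $e^{u\xi^2/2}$, with $|u|<1$, gives $(1-u)^{-1/2}$ times the density $s$ for the parameter $\tau/(1-u)$. By Proposition 3.1(2), this density has exponential decay rate

$$
\sqrt{2\log\{1+(1-u)/(2\tau)\}}=a-u/\beta_*+O(u^2).
$$

Suppose $\eta$ is within $\delta$ of $I_j$. Then $\eta\asymp\log T$, and $\eta/\beta_*$ is at distance at least $c\log T$ from the complement of $E_j$. For $u>0$, the indicator is therefore at most $T^{-cu}\sum_\pm\exp\{\pm u(\xi^2/2-\eta/\beta_*)\}$. Consequently

$$
s_j(\eta)\le T^{-cu+O(u^2)+o(1)}s(\eta).
$$

A small fixed $u$ gives $\mathbb ES_j(f-f^{[j]})=o(\nu)$. Cauchy–Schwarz then gives $\mathbb E|S_j(f)-S_j(f^{[j]})|=o(\nu)$.

Given $g$, the $S_j(f^{[j]})$ are independent nonnegative Gaussian quadratic forms. By Step 2 their conditional means are $(1+o_p(1))\nu$. By (F3) and Chebyshev's inequality,

$$
\limsup_n\mathbb P\Big\{\sum_jS_j(f)<(1-\delta)J\nu\Big\}\le\frac2{\delta^2J}.
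$$

Combine this with (8). Let $J\to\infty$, then $\delta\downarrow0$ and $t_0\uparrow a/\pi$. Since $2a\beta_*/\pi^2=4c_\tau/\pi^2$, we obtain $(1-Y_n)_+\to0$ in probability. Together with (7), this proves $Y_n\to1$ in probability. ∎

### B.5 Proof of Theorem 4.2

Put $\kappa(p)=LB_p^{-2/L}$. By (2), the derivative of $\log y_p$ at $p=1$ is $-1/(2c_\tau)$. Hence

$$
\lambda:=-\kappa'(1)=(L-2+1/c_\tau)B^{-2/L}.
$$

We must show that $U(t)\sim v_D(R/\pi)^D(\log t/\lambda)^{DL/2}$.

*Fourier coefficients.* There are probability densities of Gevrey order $5/4$ supported in arbitrarily small neighborhoods of zero (Hörmander, 1990, Theorem 1.3.5). We call the convolution of such a density with the indicator of a cube a cutoff. A cutoff $w$ satisfies

$$
|\partial_e^mw|\le C^{m+1}(m!)^{5/4},\qquad|\widehat w(\omega)|\le Ce^{-c|\omega|^{4/5}}.
$$

Since $L/2>5/4$, we have $|\partial_e^mw|\le C_\varepsilon\varepsilon^m(m!)^{L/2}$ for every $\varepsilon>0$. By Leibniz's rule, Lemma A.3 therefore holds for $fw$. Integrating by parts $m$ times in the direction of $\omega$ gives, for every $B'>B_p$,

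$$
\|\widehat{fw}(\omega)\|_{L^{2p}}\le C(B'/|\omega|)^m(m!)^{L/2}.
$$

Take $m=\lfloor(|\omega|/B')^{2/L}\rfloor$ and apply Stirling's formula. For $p\ge1/2$ and every $\varepsilon>0$,

$$
\|\widehat{fw}(\omega)\|_{L^{2p}}^2\le C\exp\{-(\kappa(p)-\varepsilon)|\omega|^{2/L}\}.
$$

Write $e_\omega(x)=e^{i\omega\cdot x}$, and let $w_0$ be a cutoff equal to one on $\mathcal X$. Use (1), Proposition 3.1(3), subadditivity of $|\cdot|^{2/L}$, and $4/5>2/L$. They give

$$
\|e_\omega\|_{\mathcal X}^2\le C\int\frac{|\widehat w_0(\eta-\omega)|^2}{s(\eta)}\,d\eta\le C\exp\{(\kappa(1)+\varepsilon)|\omega|^{2/L}\}.
$$

Thus, for any cutoff $w$ and every $\varepsilon>0$, the variables $\xi_\omega=|\widehat{fw}(\omega)|\,\|e_\omega\|_{\mathcal X}$ satisfy

$$
\|\xi_\omega\|_{L^{2p}}^2\le C\exp\{(\kappa(1)-\kappa(p)+\varepsilon)|\omega|^{2/L}\}. \tag{11}
$$

Fix $\delta\in(0,1)$. For $R'>0$ let $\Gamma=(\pi/R')\mathbb Z^D$ and $\Gamma_\Omega=\{\omega\in\Gamma:|\omega|\le\Omega\}$. Then $|\Gamma_\Omega|\sim v_D(R'\Omega/\pi)^D$ as $\Omega\to\infty$.

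*Finiteness and the upper bound.* Take $R'>R$, and a cutoff $w$ that equals one on $\mathcal X$ and is supported in $(-R',R')^D$. On $\mathcal X$,

$$
f=(2R')^{-D}\sum_{\omega\in\Gamma}\widehat{fw}(\omega)e_\omega .
$$

Put $\varrho=(2R')^{-D}\sum_{\omega\in\Gamma\setminus\Gamma_\Omega}\xi_\omega$. As $p\uparrow1$, we have $p\{\kappa(p)-\kappa(1)\}/(1-p)\to\lambda$. For a fixed $p<1$ close enough to one, (11) and Minkowski's inequality give

$$
\mathbb E\varrho^{2p}\le C\exp\{-(1-\delta)(1-p)\lambda\Omega^{2/L}\}.
$$

In particular, the Fourier series converges absolutely in $\mathcal H(\mathcal X)$ almost surely. So $M_\infty<\infty$.

Apply Lemma A.1 with $V=\operatorname{span}\{e_\omega:\omega\in\Gamma_\Omega\}$, along increasing finite sets with dense union in $\mathcal X$. Monotone convergence and $\min(u,t)\le t^{1-p}u^p$ give

$$
U(t)\le|\Gamma_\Omega|+t^{1-p}\,\mathbb E\varrho^{2p}.
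$$

With $\Omega^{2/L}=\log t/\{(1-\delta)\lambda\}$, the last term is bounded. Letting $\delta\downarrow0$ and $R'\downarrow R$ proves the upper bound.

*The lower bound.* Take $R'<R$. Let $w$ be a cutoff obtained from the indicator of $[-R',R']^D$ and supported in $\mathcal X$. Then $\widehat w(0)=(2R')^D$, and $\widehat w$ vanishes on the rest of $\Gamma$. The functionals $\ell_\omega(G)=(2R')^{-D}\widehat{Gw}(\omega)$ are continuous on $\mathcal H(\mathcal X)$ and satisfy

$$
\ell_\omega(e_{\omega'})=1\{\omega=\omega'\},\qquad\omega,\omega'\in\Gamma .
$$

Let $\Pi$ be the orthogonal projection of $\mathcal H(\mathcal X)$ onto the span of the representers of $\ell_\omega$, $\omega\in\Gamma_\Omega$. By the last display, $\Pi$ has rank $|\Gamma_\Omega|$. Put $\Xi=\|\Pi f\|_{\mathcal X}^2\le M_\infty$. Every linear combination $\ell$ of these functionals is integration against a finite measure, so $\mathbb E|\ell(f)|^2=\|\ell\|^2$. Hence $\mathbb E\Xi=|\Gamma_\Omega|$.

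The same display shows that $\Pi f=\Pi\sum_{\omega\in\Gamma_\Omega}\ell_\omega(f)e_\omega$. Therefore $\Xi^{1/2}\le(2R')^{-D}\sum_{\omega\in\Gamma_\Omega}\xi_\omega$. For a fixed $p>1$ close enough to one, (11) gives

$$
\mathbb E\Xi^p\le C\exp\{(1+\delta)(p-1)\lambda\Omega^{2/L}\}.
$$

Since $\min(u,t)\ge u-t^{1-p}u^p$,

$$
U(t)\ge|\Gamma_\Omega|-t^{1-p}\,\mathbb E\Xi^p .
$$

With $\Omega^{2/L}=\log t/\{(1+\delta)\lambda\}$, the last term is bounded. Let $\delta\downarrow0$ and $R'\uparrow R$. ∎

### B.6 Proof of Corollary 4.3

Write $\bar F(t)=\mathbb P(M_\infty>t)$, so that $U(t)=\int_0^t\bar F$. Part 1 follows from $M_n\le M_\infty$ and $\bar F(t)\le U(t)/t$.

For every $\varepsilon>0$, Theorem 4.2 gives $t^{1+\varepsilon}\bar F(t)\ge U(t^{1+\varepsilon})-U(t)\to\infty$. Together with the upper bound on $\bar F$, this proves part 2.

Part 3 is the classical truncation argument for a weak law with infinite mean (Feller, 1971, Chapter VII). We have $t\bar F(t)\le2\{U(t)-U(t/2)\}=o(U(t))$. Hence

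$$
\mathbb E\min(M_\infty,t)^2=2\int_0^tu\bar F(u)\,du=o(tU(t)).
$$

Truncate the $N$ copies at $t=NU(N)$, and note that $U(t)\sim U(N)$. With probability tending to one, no copy is changed. The truncated average has mean $U(t)$ and variance $o(U(N)^2)$, so Chebyshev's inequality applies.

For part 4, $f_n^*$ is the orthogonal projection of $f\in\mathcal H(\mathcal X)$ onto the span of the functions $K_f(\cdot-x_i)$. The difference $f-f_n^*$ vanishes on $X_n$. Therefore

$$
|f(x)-f_n^*(x)|\le P_n(x)\|f-f_n^*\|_{\mathcal X}=P_n(x)\sqrt{M_\infty-M_n},
$$

and $M_n\to M_\infty<\infty$ almost surely. ∎

### B.7 Proof of Proposition 4.4

Normalize $\tau_L=1$. The layers are again independent, stationary and entire. The proofs in B.5 and B.6 depend on the form of the layers through three estimates.

First, the calculation in B.1 holds with $N^{(L-1)}=(1,\dots,1)$ and with all coordinates of $N^{(l-1)}$ equal to a single $\mathrm{Poisson}(\Lambda_l)$ variable. The variable $N_1^{(L-2)}$ stochastically dominates the one in (4). The proof of Proposition 3.1(3) is otherwise unchanged.

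Second, the two bounds in (3) become the identities $\operatorname{Var}\operatorname{Im}g_j(z)=\theta(|\operatorname{Im}z|)/4$ and $\mathbb E[|\tilde f(z)|^2\mid g]=\prod_je^{2(\operatorname{Im}g_j(z))^2}$. So Lemma A.2 holds.

Third, for a complex unit vector $w$ and $|y|\le\delta$,

$$
\mathbb E|\partial_w\Phi^{(l)}_j(x+iy)|^2=\tau_l(1+4|w\cdot y|^2)e^{2|y|^2}\le\tau_l(1+4\delta^2)e^{2\delta^2}.
$$

This is the variance bound used in Lemma A.3. The arguments of B.5 and B.6 now apply as written. ∎
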